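# How to Learn without Running Experiments: Performative Gradient Descent Explores on Its Own

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a deployed model changes the distribution of its data, minimizing the loss requires knowing how that distribution responds. Performative gradient descent (PerfGD) estimates the response from the models it has already deployed. Its original analysis covers a single parameter, and guarantees in higher dimension have relied on exploratory deployments. We prove that exploration is unnecessary. For Gaussian data with an unknown smooth mean map, in any dimension and without convexity, PerfGD with a ridge fit to its own history estimates the performative gradient accurately at every step after a short burn-in. It therefore needs essentially as few deployments as gradient descent with the true gradient, for instance $\mathrm{polylog}(1/\varepsilon)$ for a strongly convex loss and a map in a Gaussian kernel space. The reason is that noise in the data makes every poorly informed trajectory exponentially unstable, through the recursion that governs Anderson localization. Gradient noise of any size $\sigma>0$ triggers the instability, at a cost polylogarithmic in $1/\sigma$.

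## 1 Introduction

Prices change demand, and spam filters change spam. In such *performative* problems [PZMH20], a model should be judged by its loss on the distribution that it induces. Ordinary retraining ignores the effect of the model on the data and can settle far from the optimum.

Izzo, Ying and Zou [IYZ21] proposed a simple remedy. A learner who retrains has already deployed a sequence of models and seen the responses. PerfGD regresses the responses on the models and uses the fitted slope to complete the gradient. Every deployment is a descent step, so no part of the population is subjected to an experiment. The method worked in their five-dimensional simulation, but their proofs treat one parameter.

One parameter is a special case, because any movement reveals the only slope there is. With more parameters, the trajectory reveals the response only along directions in which it has moved, and it moves only where the current estimate points. A wrong estimate can thus prevent the collection of the data that would correct it. This failure is called *incomplete learning*, and the standard protection is deliberate exploration. We ask whether a gradient method needs that protection.

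### 1.1 Our contributions

We show that it does not. With step size $\eta$ and noise level $\tau$, the bias of PerfGD is at most a small fraction of the true gradient plus a floor of roughly $\tau^{1/2}\eta^{1/4}$ (Theorem 1). The response may be nonparametric and the loss nonconvex, and nothing is assumed about the geometry of the iterates. PerfGD then inherits the nonconvex, convex and linear convergence rates of gradient descent (Theorem 2 and Corollary 3). We also give an example in which removing the noise from the data makes the algorithm exponentially slower (Proposition 4).

### 1.2 Related work

Algorithms with guarantees for the performative optimum generally choose some deployments for their information. They use a design phase [MPZ21, LZ24], confidence bounds [JZM22], or perturbed iterates [IZY22]. The recent trust-region method of [DXD26] takes $O(\varepsilon^{-2})$ iterations, each with one extra deployment per parameter. Its authors leave the reuse of past deployments open, noting that it would call for conditions on their coverage and geometry.

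Greedily optimizing a least-squares model converges to a wrong point with positive probability, even in one dimension [LR82, dBZ14, KZ18]. For structured bandits, [SXZ25] characterizes when the greedy algorithm fails and finds failure to be common. Positive results use extra features of the problem or the estimator, such as limited memory in a one-parameter model [KZ18] or diverse contexts [KMRWW18, BBK21]. In the latter results the external randomness itself supplies the information, and the bounds are polynomial in its inverse size.

The same issue arises in derivative-free optimization. Dropping the steps that maintain the geometry of the sample points works well in practice [FMN09] but can destroy convergence [ST10]. The analysis of gradient descent on a kernel surrogate in [WKGG23] uses a designed batch of queries at each iterate.

We use three ideas from elsewhere. The first is the confidence and information-gain analysis of ridge regression [SKKS10, APS11, Abb12]. The second is to compare two coupled runs, as [JGNKJ17] does for saddle points. The third is the growth of random matrix products [Fur63, BL85], including the exponent $2/3$ known for the Anderson model at the band edge [DG84].

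Section 2 gives the setting and Section 3 the algorithm. Section 4 states the results, Section 5 applies them, and Section 6 concludes. The main proofs are in the appendices.

## 2 Setup and notation

- $\Theta\subset\mathbb R^p$ is a compact convex set of model parameters.
- Deploying $\theta$ produces independent samples from $\mathcal D(\theta)=\mathcal N(f(\theta),\Sigma)$ on $\mathbb R^d$. Both $f$ and $\Sigma$ are unknown.
- $\ell(z;\theta)$ is a known loss, and $\mathcal L(\theta)=\mathbb E_{\mathcal D(\theta)}\ell(z;\theta)$ is the performative loss. Its minimum over $\Theta$ is $\mathcal L_*$.
- $\nabla_1\mathcal L(\theta)=\mathbb E_{\mathcal D(\theta)}\nabla_\theta\ell(z;\theta)$ and $v(\theta)=\mathbb E_{\mathcal D(\theta)}\nabla_z\ell(z;\theta)$.
- $|\cdot|$ is the norm of a vector, $\|\cdot\|$ the operator norm, and $\|\cdot\|_F$ the Hilbert–Schmidt norm.

Writing a sample as $f(\theta)$ plus noise and differentiating gives
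$$\nabla\mathcal L(\theta)=\nabla_1\mathcal L(\theta)+Df(\theta)^\top v(\theta).$$
Samples from $\mathcal D(\theta)$ estimate everything here except the Jacobian $Df(\theta)$. Following [IYZ21], we measure cost by the number $T$ of deployments.

### 2.1 Previous algorithms

Repeated gradient descent [PZMH20] follows $\nabla_1\mathcal L$ alone. PerfGD adds the second term, with $Df$ replaced by a least-squares slope computed from earlier deployments. Suppose that $p=d=1$, that $\mathcal L$ is convex, and that $f$ is observed with error at most $\delta$. Then [IYZ21] proves that the gradient falls to $O(T^{-1/4}+\delta^{1/5})$.

### 2.2 Why might exploration be needed?

Take $\ell(z;\theta)=z+\theta^2/2$ and $f(\theta)=\theta$, so that the optimum is $-1$. Start at $\theta_0=0$ with estimated slope zero. The estimated gradient vanishes, so the learner stays at $0$, and no amount of data collected there corrects the slope. In higher dimension the same thing can happen across a curve or a subspace while the learner keeps moving within it.

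A small random displacement does not obviously help. Estimating a slope from displacements of size $\sigma$ takes on the order of $\sigma^{-2}$ samples.

## 3 General formulation of PerfGD

We fit the response with a feature map $\phi:\Theta\to\mathcal H$, where $\mathcal H$ is a separable Hilbert space. The choice $\phi(\theta)=(1,\theta)$ gives a linear fit, and an infinite-dimensional $\mathcal H$ gives kernel ridge regression.

### 3.1 Algorithm description

> **Algorithm 1: PerfGD with a ridge fit**
>
> **Input:** initial model $\theta_0$, step size $\eta\in(0,1]$, batch size $n$, feature map $\phi$.
>
> For $t=0,\dots,T-1$:
>
> 1. Deploy $\theta_t$ and draw three batches of $n$ samples.
> 2. Let $\hat f_t$, $a_t$ and $\hat v_t$ be the averages of $z$, $\nabla_\theta\ell(z;\theta_t)$ and $\nabla_z\ell(z;\theta_t)$ over the first, second and third batch, respectively.
> 3. Fit $W_{t+1}=\arg\min_W\ \|W\|_F^2+n\sum_{r\le t}|\hat f_r-W\phi(\theta_r)|^2$.
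> 4. Set $\hat J_t=W_{t+1}D\phi(\theta_t)$ and $\hat\nabla\mathcal L_t=a_t+\hat J_t^\top\hat v_t$.
> 5. Update $\theta_{t+1}=\mathrm{proj}_\Theta(\theta_t-\eta\hat\nabla\mathcal L_t)$.

The main difference from [IYZ21] is step 3. That paper uses a pseudoinverse of differences from the current point, whereas we use ridge regression on the whole history.

Put $\tau=n^{-1/2}$, so that $\hat f_t=f(\theta_t)+\tau\xi_t$ with $\xi_t\sim\mathcal N(0,\Sigma)$. Holding the sampling noise fixed makes $a_t(\cdot)$ and $\hat v_t(\cdot)$ random functions of the deployed parameter. They are independent of each other, of $\xi_t$, and of the past. We also allow $a_t$ to contain an additional i.i.d. error of mean zero.

### 3.2 Derivation of the instability

This subsection is informal. Define
$$V_t=I+\tau^{-2}\sum_{r<t}\phi(\theta_r)\phi(\theta_r)^\top,\qquad b_t=\|V_t^{-1/2}D\phi(\theta_t)\|,\qquad e_t=b_t\,|v(\theta_t)|.$$
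Here $b_t$ measures the uncertainty in the Jacobian, and $e_t$ the resulting uncertainty in the gradient.

Consider a period in which little is learned, so that $S=V_t^{-1/2}D\phi(\theta_t)$ is nearly constant. Take two nearby runs that see the same noise, and let $x_t$ be their difference. They attribute the noise $\xi_t$ to slightly different deployments, so their fitted slopes separate by an amount proportional to $\xi_tx_t$. A slope determines a velocity. Hence
$$x_{t+1}-2x_t+x_{t-1}\approx-\frac{\eta}{\tau}\,(\xi_t^\top v)\,S^\top S\,x_t .$$

Along the top eigenvector of $S^\top S$, this is a discrete Schrödinger equation with a random potential of strength $g\approx\eta b_te_t/\tau$. For small $g$, its solutions grow at rate $g^{2/3}$, while the curvature of the loss contracts them at rate $O(\eta)$. Growth wins whenever $e_t^2\gg\tau\sqrt\eta$. The two runs then separate until one of them learns something, and the total amount that can be learned is bounded.

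## 4 Theoretical results

Let $K\ge2$ satisfy $p,d,\operatorname{diam}\Theta\le K$ and $K^{-1}I\preceq\Sigma\preceq KI$. We assume the following.

1. $f=W_*\phi$ with $\|W_*\|_F\le K$. The maps $\phi$ and $D\phi$ are bounded by $K$, and $D\phi$ is $K$-Lipschitz.
2. $\nabla\mathcal L$ and $v$ are bounded by $K$ and are $K$-Lipschitz.
3. For $c\in\{a_t,\hat v_t\}$ and $q\ge2$,
$$\|c(\theta)-\mathbb Ec(\theta)\|_{L^q}\le Kq^2\tau,\qquad \|c(\theta)-c(\theta')\|_{L^2}\le K|\theta-\theta'|.$$
4. There is $\sigma\in(0,1]$ such that, for each $\theta$ and unit vector $u$, two copies $a,a'$ of $a_t(\theta)$ can be coupled so that
$$\mathbb P\big(|u^\top(a-a')|\ge\max\{\sigma,\,|a-a'|/K\}\big)\ge1/K.$$
5. For some $\bar{\mathcal L}\ge\mathcal L(\theta_0)$, the set $\Omega=\{\theta\in\Theta:\mathcal L(\theta)\le\bar{\mathcal L}+1/K\}$ has distance at least $1/K$ from the boundary of $\Theta$. Moreover, $|\nabla\mathcal L|\ge1/K$ at the points of $\Omega$ where $\mathcal L\ge\bar{\mathcal L}$.

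Given Assumption 1, Assumptions 2 and 3 hold for a suitable $K$ if the first two derivatives of $\ell$ grow at most quadratically in $z$. Assumption 5 keeps descent away from the boundary. It holds, for example, if $\mathcal L$ is convex and coercive and $\Theta$ is a large ball.

Assumption 4 only excludes exact traps like the one in Section 2.2. If $\nabla_\theta\ell(z;\theta)$ has uniformly nonsingular covariance, then it holds with $\sigma\asymp\tau$: take independent copies and apply the Paley–Zygmund and Markov inequalities. It also holds if $a_t$ contains an independent $\mathcal N(0,\sigma^2I)$ error, however small: resample only that error.

Fix a failure probability $\gamma\in(0,1)$ and a large absolute constant $C_0$. Define
$$\Gamma=\max_{\theta_0,\dots,\theta_{T-1}\in\Theta}\log\det V_T,\qquad m=\Big\lceil C_0+\log\frac{KT}{\eta\sigma\tau\gamma}\Big\rceil,\qquad \Lambda=\max\big\{K,\ \Gamma,\ m^{\min\{p,\sqrt m\}}\big\}.$$
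The quantity $\Gamma$ is the usual maximal information gain. The parameter $\sigma$ enters only through its logarithm.

Given the fitted Jacobian, the bias of $\hat\nabla\mathcal L_t$ is
$$E_t=(\hat J_t-Df(\theta_t))^\top v(\theta_t).$$
Our main result bounds it along the whole trajectory.

**Theorem 1.** *There is an absolute constant $C$ such that, if $\eta\le\Lambda^{-C}$, then with probability at least $1-\gamma$,*
$$|E_t|\le\Lambda^{-1}|\nabla\mathcal L(\theta_t)|+\Lambda^C\tau^{1/2}\eta^{1/4}\qquad\text{for all }1/\eta\le t<T.$$

Next we give the resulting rates.

**Theorem 2.** *Suppose also that $T\ge1/\eta$. On the same event, the following hold.*

*(a) For general $\mathcal L$,*
$$\min_{t\le T}|\nabla\mathcal L(\theta_t)|^2\le\frac{8K^2}{\eta T}+\Lambda^C\tau\sqrt\eta .$$

*(b) If $\mathcal L$ is convex,*
$$\mathcal L(\theta_T)-\mathcal L_*\le\frac{8K^2}{\eta T}+\Lambda^C\tau^{1/2}\eta^{1/4}.$$

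*(c) If $|\nabla\mathcal L|^2\ge2\mu(\mathcal L-\mathcal L_*)$ on $\Omega$ for some $0<\mu\le K$, as holds when $\mathcal L$ is $\mu$-strongly convex, then*
$$\mathcal L(\theta_T)-\mathcal L_*\le2K^2\exp(-\mu\eta T/2)+\mu^{-1}\Lambda^C\tau\sqrt\eta .$$

The theorems apply to every batch size, including $n=1$. Large batches give the following deployment counts.

**Corollary 3.** *Fix $K,\mu,\gamma$, and suppose that $\log(1/\sigma)\le\mathrm{polylog}(1/\varepsilon)$. If $\phi$ is finite-dimensional or is the feature map of a Gaussian kernel, then a step size $\eta=1/\mathrm{polylog}(1/\varepsilon)$ gives the following.*

| Performative loss | Guarantee | Deployments $T$ | Batch size $n$ |
|---|---|---|---|
| General | gradient norm $\le\varepsilon$ | $\tilde O(\varepsilon^{-2})$ | $\lceil\varepsilon^{-4}\rceil$ |
| Convex | excess loss $\le\varepsilon$ | $\tilde O(\varepsilon^{-1})$ | $\lceil\varepsilon^{-4}\rceil$ |
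| Strongly convex | excess loss $\le\varepsilon$ | $\mathrm{polylog}(1/\varepsilon)$ | $\lceil\varepsilon^{-2}\rceil$ |

*If $f$ is any $C^\infty$ map on a neighborhood of $\Theta$ and $\iota>0$, then a sufficiently smooth Matérn kernel gives the same counts up to a factor $\varepsilon^{-\iota}$.*

*Proof.* The value $\Gamma$ is at most the maximal information gain of $nT$ observations with unit noise. By [SKKS10, Theorem 5], this is $O(\log nT)$ for finite-dimensional features and $O(\log^{p+1}nT)$ for the Gaussian kernel. Thus $\Lambda$ is polylogarithmic in $1/\varepsilon$, and Theorem 2 applies with $\eta=\log^{-A}(1/\varepsilon)$ for large $A$.

For the Matérn kernel of order $s>2$, the same theorem gives $\Gamma=O((nT)^{p(p+1)/(2s+p(p+1))}\log nT)$. Its function space is a Sobolev space and so contains $f$. Take $\eta=\varepsilon^{\iota/2}$ and $s$ large. ∎

For comparison, the one-dimensional bound of [IYZ21] needs $\varepsilon^{-4}$ deployments and batches of order $\varepsilon^{-10}$ to reach gradient norm $\varepsilon$. It does, however, require only two derivatives of $f$.

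## 5 Applying PerfGD

### 5.1 Toy example: both kinds of noise are needed

Return to Section 2.2, with $\Theta=[-3,3]$ and $\phi(\theta)=\theta$. Let $a_t=\theta_t\pm\sigma$ with independent random signs and $\sigma\le\tau$. For fixed $n$ and $\sigma>0$, Theorem 2 shows that PerfGD reaches any fixed neighborhood of $-1$ in $\mathrm{polylog}(1/\sigma)$ deployments.

**Proposition 4.** *In this example, the following hold for every $\eta\le1$.*

*(a) If $\sigma=0$, then $\theta_t=0$ for all $t$.*

*(b) If $\sigma>0$ but $\hat f_t$ is replaced by the exact mean $f(\theta_t)$, then $|\theta_t|\le2\sigma$ for all $t\le\tau^2/(4\sigma)$.*

*Proof.* In (a), all features collected so far vanish, so $\hat J_t=a_t=0$ by induction. In (b), $\hat J_t=q_t/(1+q_t)$ with $q_t=\tau^{-2}\sum_{r\le t}\theta_r^2$. If the claim holds up to time $t$, then $q_t\le4t\sigma^2/\tau^2\le\sigma$. Hence $|\theta_{t+1}|\le2\sigma(1-\eta)+2\eta\sigma=2\sigma$. ∎

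The gradient noise therefore does not do the exploring. It provides an initial displacement, which the noise in the data amplifies.

### 5.2 Pricing

Let $\theta$ be a vector of prices, $z$ the demand, and $\ell(z;\theta)=-\theta^\top z$. Then $a_t$ has covariance $\tau^2\Sigma$, so Assumption 4 holds with nothing added. The prices are a deterministic function of past sales. Under Assumption 5, Corollary 3 shows that they become approximately stationary for any smooth demand map and any number of goods. They become nearly optimal if revenue is concave.

### 5.3 Binary classification

Suppose the features in each class are Gaussian, with a mean that depends smoothly on the classifier. Let $z$ consist of one example from each class. Let $\ell$ be their class-weighted logistic loss plus a ridge penalty. Assumptions 2 and 3 hold, and an error of size $\sigma=n^{-100}$ in $a_t$ is enough for Assumption 4. Under Assumption 5, PerfGD finds an approximately stationary classifier whether or not the performative loss is convex.

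## 6 Conclusion

Gradient descent on a model fitted to its own noisy history generates the variation that the fit needs. For smooth Gaussian response maps, PerfGD therefore behaves like descent on the true performative loss, in any dimension and without exploratory deployments.

The exponent $C$ is large and we have not optimized it, so the theorems do not prescribe a practical step size. We also make no claim that designed experiments cannot use fewer samples. Non-Gaussian families, optima on the boundary, and the finite-window pseudoinverse of [IYZ21] remain open.

---

Throughout the appendices, $A\lesssim B$ means $A\le\Lambda^cB$ for an absolute constant $c$. This constant never depends on the exponents $c_0,c_1,c_2$ below, which are chosen in that order. Since $\Gamma\le TK^2/\tau^2$, we have $C_0\le m\le\Lambda\le\exp(2m)$. We write $\mathbb E_t$ for expectation given everything before round $t$, and $\|\cdot\|_{2,t}$ for the corresponding conditional $L^2$ norm.

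## A Growth in one direction

For $g>0$, let $\Delta_g=\max\{1,g^{-2/3}\}$ and $\|(x,w)\|_g=(|x|^2+\Delta_g^2|w|^2)^{1/2}$. Let $\chi_1,\chi_2,\dots$ be independent standard Gaussians. Define linear maps of $\mathbb R^2$, each of determinant one, by
$$A_t(x,w)=(x+w+g\chi_tx,\ w+g\chi_tx).$$

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. For every $g>0$ and $R\ge2+g$, there is an integer $k\le C_1\Delta_g\log R/\log(2+g)$ such that, for all $y\ne0$,*
$$\mathbb P\big(\|A_k\cdots A_1y\|_g\le R^2\|y\|_g\big)\le1/R .$$

*Proof.* It suffices to find absolute constants $\kappa,c>0$ and an integer $k_0=O(\Delta_g)$ such that
$$\mathbb E\|A_{k_0}\cdots A_1y\|_g^{-\kappa}\le(2+g)^{-c}\|y\|_g^{-\kappa}.\tag{1}$$
Indeed, iterate (1) for $\lceil(1+2\kappa)\log R/(c\log(2+g))\rceil$ blocks and apply Markov's inequality. By Jensen's inequality, we may decrease $\kappa$ and $c$ by a common factor. We can therefore treat three ranges of $g$ separately.

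*Small $g$.* Put $h=(g/2)^{2/3}$ and $u=w/h$. One step becomes $u'=u+2\sqrt h\,\chi x$ and $x'=x+hu'$. Define
$$\mathcal G=u\,\partial_x+2x^2\partial_u^2,\qquad F_0=\tfrac12\log\big(x^2+(x+u)^2\big),\qquad Y=\frac{(x+u)^2-x^2}{(x+u)^2+x^2}.$$
Direct differentiation gives
$$\mathcal GF_0=Y^2,\qquad \mathcal G(Y^2)=2Y\mathcal GY+4(x\,\partial_uY)^2 .$$
The second expression equals $4$ wherever $Y=0$. Both expressions are homogeneous of degree zero. By compactness of the circle, $F=F_0+c'Y^2$ satisfies $\inf\mathcal GF>0$ for a small constant $c'>0$. For small $\kappa$, the function $\Psi=\exp(-\kappa F)$ then satisfies
$$\mathcal G\Psi=-\kappa\Psi\big(\mathcal GF-2\kappa(x\,\partial_uF)^2\big)\le-c''\Psi$$
with $c''>0$. It is homogeneous of degree $-\kappa$ and comparable to $\|y\|_g^{-\kappa}$.

Uniformly on the circle $x^2+u^2=1$,
$$\mathbb E\Psi(x',u')=\Psi(x,u)+h\,\mathcal G\Psi(x,u)+O(h^{3/2}).$$
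To see this, use Taylor's theorem on the event $|\chi|\le h^{-1/4}$. The complement is negligible, because the inverse of the step has norm $O(1+|\chi|)$ and $\chi$ has Gaussian tails. So for $g$ below an absolute constant, each step multiplies $\mathbb E\Psi$ by at most $1-c''h/2$. This gives (1) after $O(1/h)$ steps.

*Large $g$.* We use the bound $\mathbb E|s+s'\chi|^{-1/2}=O((s^2+s'^2)^{-1/4})$. Start from a unit vector $(x,w)$. Then $x_1=x+w+g\chi_1x$ satisfies $\mathbb E|x_1|^{-1/2}=O(1)$. Conditioning on the first step, $x_2=x_1+w_1+g\chi_2x_1$ satisfies $\mathbb E|x_2|^{-1/2}=O(g^{-1/2})$. This gives (1) with $k_0=2$ for $g$ above an absolute constant.

*Intermediate $g$.* We use Furstenberg's theorem in the following form [BL85, Part A, Chapters II–III]. Suppose i.i.d. matrices in $SL_2(\mathbb R)$ have integrable log-norm. Suppose also that their support generates a noncompact group that preserves no finite union of lines. Then $k^{-1}\mathbb E\log|A_k\cdots A_1y|$ converges to a positive limit, uniformly over unit vectors $y$.

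Our group contains the shear $(x,w)\mapsto(x+w,w)$ and all shears $(x,w)\mapsto(x,w+sx)$, so the theorem applies. For each $g$, choose $k_0$ with $\mathbb E\log\|A_{k_0}\cdots A_1y\|_g\ge2$ whenever $\|y\|_g=1$. By continuity, the lower bound $1$ holds on a neighborhood of $g$. These logarithms have uniformly bounded exponential moments, so (1) holds on that neighborhood for small $\kappa$ and $c$. Finitely many neighborhoods cover the remaining compact range of $g$. ∎

## B Growth in the presence of errors

Errors can move the difference between two runs from an unstable direction into a nearly neutral one. The next lemma shows that this happens too slowly to prevent growth.

**Lemma 6.** *There is an absolute constant $c_0$ such that the following holds with $\varepsilon_0=\Lambda^{-c_0}$. Let $g>0$ and $\Delta=\Delta_g$. Let $0\preceq B\preceq I$ be a $p\times p$ matrix with $Bu=u$ for a unit vector $u$. Suppose that an adapted process $y_t=(x_t,w_t)$ satisfies*
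$$w_{t+1}=w_t+g\chi_tBx_t+\beta_t,\qquad x_{t+1}=x_t+w_{t+1}+\alpha_t,\tag{2}$$
*where $\chi_t$ is a standard Gaussian revealed in round $t$ and independent of the past. With $X_t=\max_{r\le t}|x_r|$, suppose that*
$$\mathbb E_t\beta_t=0,\quad\|\beta_t\|_{2,t}\le\varepsilon_0gX_t,\quad|\mathbb E_t\alpha_t|\le\varepsilon_0g\sqrt\Delta X_t,\quad\|\alpha_t\|_{2,t}\le\varepsilon_0g\Delta X_t.\tag{3}$$
*If $w_1=0$ and $|u^\top x_1|\ge|x_1|/\Lambda>0$, then with probability at least $1/2$ there is $t\le\Lambda^8\Delta$ with $\|y_t\|_g\ge\exp(m)|x_1|$.*

*Proof.* **Case 1: $g\ge\Lambda^{10}$.** Here $\Delta=1$. With probability at least $1-3m/\Lambda^2\ge1/2$, we have $|\chi_t|\ge\Lambda^{-2}$ and $|\alpha_t|,|\beta_t|\le\Lambda\varepsilon_0gX_t$ for all $t\le m$. Put $q(x)=|Bx|/|x|$. On this event we show by induction that
$$X_t=|x_t|,\qquad|w_t|\le2|x_t|,\qquad q(x_t)\ge\Lambda^{-1}-4(t-1)\Lambda^{-6}\ge(2\Lambda)^{-1}.$$

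Given these statements at time $t$, equation (2) gives $x_{t+1}=g\chi_t(Bx_t+r_t)$ with
$$|r_t|\le\Lambda^2(3/g+2\Lambda\varepsilon_0)|x_t|\le\Lambda^{-7}|x_t|.$$
Cauchy–Schwarz gives $q(Bx)\ge q(x)$, so $q(x_{t+1})\ge q(x_t)-4\Lambda^{-6}$. Also $|x_{t+1}|\ge g|x_t|/(4\Lambda^3)\ge3|x_t|$, and $|w_{t+1}-x_{t+1}|\le|x_t|+|\alpha_t|\le|x_{t+1}|$. This closes the induction and gives $|x_{m+1}|\ge3^m|x_1|$.

**Case 2: $g<\Lambda^{10}$.** Take an orthonormal eigenbasis of $B$ containing $u$, with eigenvalues $\lambda_j$. Let $y_t^j\in\mathbb R^2$ be the $j$th mode of $y_t$. Put $g_j=\lambda_jg$ and $\Delta_j=\Delta_{g_j}\ge\Delta$, with $\Delta_j=\infty$ if $\lambda_j=0$. Set $R=\Lambda^{20}$.

We proceed in stages. A stage starts at a stopping time $t_0$ at which $r=\|y_{t_0}\|_g$ is the largest norm so far and some mode $j$ satisfies
$$\|y_{t_0}^j\|_g\ge r/\Lambda,\qquad\Delta_j\le\Lambda^4\Delta.\tag{4}$$
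It ends at the first time $t_1$ with $\|y_{t_1}\|_g\ge Rr$. Thus $X_t\le Rr$ for $t<t_1$. Let $k$ be given by Lemma 5 for $g_j$ and $R$. Since $\log R\le40m$, we have $k\le\bar k:=m^2\Delta_j$. All estimates within a stage are conditional on its start.

*The stage ends within $k$ steps.* Run mode $j$ from time $t_0$ in two ways: with no errors, and with the errors switched off from time $t_1$ onward. Let $d_t$ be the difference. In the norm $\|\cdot\|_{g_j}$, the mean of the step matrix has norm at most $1+1/\Delta_j$. Its centered part has norm at most $\sqrt2\,g_j\Delta_j|\chi_t|$. Separating mean and variance and using (3), we get
$$\mathbb E_t\|d_{t+1}\|_{g_j}^2\le\big(1+7/\Delta_j+4g_j^2\Delta_j^2\big)\|d_t\|_{g_j}^2+20(\varepsilon_0g\Delta_jRr)^2 .$$
The first factor is at most $(2+g_j)^{16/\Delta_j}$, so its $k$th power is at most $R^{16C_1}$. Also $kg^2\Delta_j^2\le\Lambda^{34}$. For large $c_0$, it follows that $\mathbb E\|d_{t_0+k}\|_{g_j}^2\le r^2/R$.

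By Lemma 5 and Markov's inequality, with probability at least $1-2/R$ the second process has $\|\cdot\|_{g_j}$-norm at least $R^2r/\Lambda-r$ at time $t_0+k$. Its $\|\cdot\|_g$-norm is smaller by a factor of at most $\Lambda^4$, and so exceeds $Rr$. Hence $t_1\le t_0+k$.

*Much slower modes stay small.* Let $P$ project onto the modes with $\Delta_i>m^4\Delta_j$, and put $t'=\min\{t_1,t_0+k\}$. These modes have $g_i\le m^{-3}\bar k^{-3/2}$. Since $Pw_t$ is a martingale, for $t\ge t_0$ we have
$$\|Pw_{t\wedge t'}\|_{L^2}\le\omega:=r/\Delta+\sqrt{\bar k}\,\big(m^{-3}\bar k^{-3/2}+\varepsilon_0g\big)Rr .$$
Now sum the second equation of (2), splitting each $\alpha_t$ into its conditional mean and a martingale difference. This gives
$$\big(\mathbb E\|Py_{t'}\|_g^2\big)^{1/2}\le r+2\bar k\omega+2\varepsilon_0g\bar k^{3/2}Rr\le3m^{-3}Rr,$$
where we used $\bar k/\Delta\le\Lambda^6$ and $g\bar k^{3/2}\le\Lambda^{19}$. So $\|Py_{t'}\|_g\le Rr/2$ with probability at least $1-36m^{-6}$. If this holds and $t'=t_1$, then some mode $j'$ with $\Delta_{j'}\le m^4\Delta_j$ satisfies
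$$\|y_{t_1}^{j'}\|_g\ge\frac{\|y_{t_1}\|_g}{2\sqrt p}\ge\frac{\|y_{t_1}\|_g}{\Lambda}.$$
We use this mode in the next stage.

*Combining the stages.* Start at time $1$ with the mode $u$, and run $J=\lceil m/\log R\rceil\le m$ stages. Each transition multiplies $\Delta_j$ by at most $m^4$. Erasing loops from the sequence of modes shows that every mode used satisfies $\Delta_j\le m^{4\min\{p,J-1\}}\Delta$. If $p>\sqrt m$, then $\log R\ge\sqrt m$ and so $J-1\le\sqrt m$. In every case $\Delta_j\le m^{4\min\{p,\sqrt m\}}\Delta\le\Lambda^4\Delta$, and (4) is maintained.

The total failure probability is at most $m(2/R+36m^{-6})\le1/2$. On success, the norm grows by a factor of at least $R^J\ge\exp(m)$, by time $1+m^3\Lambda^4\Delta\le\Lambda^8\Delta$. ∎

## C An uncertain gradient produces information

Put $U_t=(W_t-W_*)V_t^{1/2}$, with $W_0=0$. The normal equations give
$$(W_t-W_*)V_t=-W_*+\tau^{-1}\sum_{r<t}\xi_r\phi(\theta_r)^\top.\tag{5}$$
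For a parameter $\nu\in(0,1)$, let $\rho=\nu^{-2}\tau^{1/2}\eta^{1/4}$. Call a time $s$ *uncertain* if
$$\theta_s\in\Omega,\qquad\|U_s\|_F\le\Lambda^2,\qquad e_s\ge\max\{\rho,\ \Lambda^{-4}|\nabla\mathcal L(\theta_s)|\}.$$

**Lemma 7.** *There is an absolute constant $c_1$ such that the following holds with $\delta=\Lambda^{-c_1}$. If $\eta\le\nu\le\delta$, then there is a deterministic integer $\bar H\lesssim\nu/\eta$ such that, given any history for which $s$ is uncertain,*
$$\mathbb P\big(\log\det V_{s+\bar H}-\log\det V_s\ge\delta/2\big)\ge\frac1{8K}.$$

*Proof.* Condition on the history and relabel $s$ as $0$.

**Step 1: Scales.** Write $b=b_0$, $e=e_0$ and $v_0=v(\theta_0)$. Define
$$\psi=V_0^{-1/2}\phi,\quad S=D\psi(\theta_0),\quad B=S^\top S/b^2,\quad g=\eta b^2|\Sigma^{1/2}v_0|/\tau,$$
and put $\Delta=\Delta_g$ and $H=\lceil\Lambda^8\Delta\rceil$.

The value $g$ is within a factor $\sqrt K$ of $\eta be/\tau$, and $e/K\le b\le K$. Hence $\eta e^2/\tau\lesssim g\lesssim\eta e/\tau$. It follows that
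$$\eta g^{-2/3}\lesssim(\tau\sqrt\eta/e^2)^{2/3},\qquad \frac{\tau}{e\sqrt\Delta}\le\frac{\tau g^{1/3}}{e}\lesssim(\tau^2\eta/e^2)^{1/3}.$$
Since $e\ge\rho$ and $\eta\le\nu$, we obtain
$$\eta\Delta\lesssim\nu,\qquad\tau\lesssim\nu e\sqrt\Delta.\tag{6}$$
In particular, $H+1$ has a deterministic upper bound $\bar H\lesssim\nu/\eta$.

The ball $\mathcal B=\{\theta:|\theta-\theta_0|\le\sqrt\nu\,e\}$ lies in $\Theta$. On this ball,
$$\|D\psi-S\|\lesssim\sqrt\nu\,b,\qquad|v-v_0|\lesssim\sqrt\nu\,|v_0|,\qquad|\nabla\mathcal L|\lesssim e,\tag{7}$$
and so $\|D\psi\|\le2b$ for large $c_1$.

Write $\psi_t=\psi(\theta_t)$ and define
$$Q_t=\tau^{-2}\sum_{0\le r<t}\psi_r\psi_r^\top,\qquad M_t=U_0+\tau^{-1}\sum_{0\le r<t}\xi_r\psi_r^\top,\qquad G_t=(I+Q_{t+1})^{-1}.$$
The operator $G_t$ is known before round $t$. Since $V_t=V_0^{1/2}(I+Q_t)V_0^{1/2}$, equation (5) gives
$$\hat\nabla\mathcal L_t=a_t+Df(\theta_t)^\top\hat v_t+D\psi(\theta_t)^\top G_tM_{t+1}^\top\hat v_t.\tag{8}$$
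We have $\log\det(I+Q)\ge\log(1+\operatorname{tr}Q)$. It therefore suffices to prove that $\operatorname{tr}Q_{H+1}>\delta$ with probability at least $1/(8K)$. We may assume that $\operatorname{tr}Q_1\le\delta$.

**Step 2: Two coupled runs.** Start a second run, marked with primes, from the same history. Couple $a_0$ and $a_0'$ by Assumption 4, with $u$ a top eigenvector of $B$. Use the same $\xi_t$ and the same random functions $a_t(\cdot),\hat v_t(\cdot)$ everywhere else. The two runs have the same law. Put
$$x_t=\theta_t-\theta_t',\qquad D_t=M_t-M_t',\qquad w_t=-\eta S^\top D_t^\top v_0,\qquad X_t=\max_{r\le t}|x_r| .$$

Let $t_*$ be the first time at which one of the following holds for either run. The conditions are checked in order.

- (S1) $\theta_t\notin\mathcal B$.
- (S2) $\|M_t\|_F>\Lambda^3$.
- (S3) $\|D_t\|_F>\Lambda^4b\sqrt H\,X_t/\tau$.
- (S4) $\operatorname{tr}Q_{t+1}>\delta$.

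Up to time $t_*$ we omit the projection. This changes nothing before the first exit from $\mathcal B$.

We have $w_1=0$ and $x_1=-\eta(a_0-a_0')$. So the event
$$\mathcal E=\big\{|u^\top x_1|\ge\max\{\eta\sigma,\ |x_1|/K\}\big\}$$
has probability at least $1/K$.

**Step 3: Conditions (S1)–(S3) are unlikely.** For $t<t_*$, equations (7) and (8) show that $\hat\nabla\mathcal L_t$ has conditional mean $\lesssim e$ and conditional standard deviation $\lesssim e+\tau$. By (6),
$$\|\theta_{t_*\wedge H}-\theta_0\|_{L^2}\lesssim\eta\Delta e+\eta\sqrt\Delta\,(e+\tau)\lesssim\nu e .$$
Thus each run triggers (S1) by time $H$ with probability $\lesssim\nu$. This is at most $\Lambda^{-4}$ for large $c_1$.

The martingale $M_t$ satisfies $\mathbb E\|M_{t_*\wedge H}-U_0\|_F^2\le\delta\operatorname{tr}\Sigma\le\Lambda^2$. Thus each run triggers (S2) by time $H$ with probability at most $2\Lambda^{-4}$.

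For (S3), fix $r>0$. Stop the martingale $D_t$ at $t_*\wedge H$, or earlier if $X_t>r$. Its second moment is then at most $4\Lambda^2Hb^2r^2/\tau^2$. So (S3) is triggered by time $H$ with $X_{t_*}\in(r/2,r]$ with probability at most $16\Lambda^{-6}$. On $\mathcal E$, only the at most $2m$ powers of two in $[\eta\sigma,1]$ are needed as values of $r$.

Altogether, the probability that $\mathcal E$ holds and one of (S1)–(S3) stops the runs by time $H$ is at most $7\Lambda^{-4}\le1/(4K)$.

**Step 4: The difference satisfies (2) and (3).** Fix $1\le t<t_*\wedge H$. We have
$$w_{t+1}-w_t=-\frac\eta\tau\,(\xi_t^\top v_0)\,S^\top(\psi_t-\psi_t').$$
By (7), $|\psi_t-\psi_t'-Sx_t|\lesssim\sqrt\nu\,b|x_t|$. The first equation of (2) therefore holds with $\chi_t=-\xi_t^\top v_0/|\Sigma^{1/2}v_0|$, and
$$\mathbb E_t\beta_t=0,\qquad\|\beta_t\|_{2,t}\lesssim\sqrt\nu\,gX_t.$$

The second equation holds with
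$$\alpha_t=-\eta\big(\hat\nabla\mathcal L_t-\hat\nabla\mathcal L_t'-S^\top D_{t+1}^\top v_0\big).$$
Dropping time indices in (8), write $\hat\nabla\mathcal L_t-\hat\nabla\mathcal L_t'=(\mathrm I)+(\mathrm{II})+(\mathrm{III})$, where
$$\begin{aligned}
(\mathrm I)&=(a-a')+(Df^\top\hat v-Df'^\top\hat v')+(D\psi-D\psi')^\top G'M'^\top\hat v+D\psi'^\top G'M'^\top(\hat v-\hat v'),\\
(\mathrm{II})&=D\psi^\top\big[GD_{t+1}^\top+(G-G')M'^\top\big]\,v(\theta_t),\\
(\mathrm{III})&=D\psi^\top\big[GD_{t+1}^\top+(G-G')M'^\top\big]\,(\hat v-v(\theta_t)).
\end{aligned}$$

Put $Z=b\sqrt\Delta\,X_t/\tau$, so that $\eta eZ\lesssim g\sqrt\Delta\,X_t$. Because $t<t_*$,
$$\|M_{t+1}'\|_{2,t}\lesssim1,\qquad\|D_{t+1}\|_{2,t}\lesssim Z,\qquad\|G-I\|\le\delta .$$
By Cauchy–Schwarz,
$$\|G-G'\|\le\|Q_{t+1}-Q_{t+1}'\|\le\tau^{-2}\sum_{r\le t}(|\psi_r|+|\psi_r'|)\,|\psi_r-\psi_r'|\lesssim\sqrt\delta\,Z .$$
We now bound the three terms, using that $\hat v_t(\cdot)$ is independent of $\xi_t$.

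- By Assumptions 1–3, $\|(\mathrm I)\|_{2,t}\lesssim X_t$. By (6) and $g\Delta^{3/2}\ge1$, this gives $\eta\|(\mathrm I)\|_{2,t}\lesssim\nu g\sqrt\Delta\,X_t$.
- By (7), $\eta\|(\mathrm{II})-S^\top D_{t+1}^\top v_0\|_{2,t}\lesssim(\sqrt\delta+\sqrt\nu)\,\eta eZ\lesssim\sqrt\delta\,g\sqrt\Delta\,X_t$.
- Term (III) has conditional mean zero. By (6), $\eta\|(\mathrm{III})\|_{2,t}\lesssim\eta Z\tau\lesssim\nu g\Delta X_t$.

So (3) holds once $c_1$ is large enough in terms of $c_0$.

**Step 5: The runs must stop.** After time $t_*\wedge H$, continue $(x_t,w_t)$ by (2) with zero errors. Condition on round $0$, and suppose that $\mathcal E$ holds. By Lemma 6, with probability at least $1/2$ there is $t\le H$ with
$$\|(x_t,w_t)\|_g\ge\exp(m)\,\eta\sigma\ge1 .$$
For $t<t_*$, however, $|x_t|\lesssim\sqrt\nu$ and $\Delta|w_t|\le2\Lambda^3\eta\Delta e\lesssim\nu$, so this norm is less than $1$. Hence $\mathbb P(\mathcal E,\ t_*\le H)\ge1/(2K)$.

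By Step 3, condition (S4) stops one of the runs by time $H$ with probability at least $1/(4K)$. The runs have the same law, so each satisfies $\operatorname{tr}Q_{H+1}>\delta$ with probability at least $1/(8K)$. ∎

## D Proofs of Theorems 1 and 2

Set $h=\Lambda^{-10}$, $N=\lceil h/\eta\rceil$ and $\nu=\Lambda^{-c_2}$, with $c_2$ large in terms of $c_1$. Then take $C$ large enough that $\eta\le\Lambda^{-C}$ implies $\eta\le\min\{\nu,h\}$ and $\rho\le\Lambda^{-5}$. In particular, $h\le\eta N\le2h$. Write $\mathcal L_t=\mathcal L(\theta_t)$ and $\nabla\mathcal L_t=\nabla\mathcal L(\theta_t)$.

### D.1 Three likely events

Each event below has probability at least $1-\gamma/3$.

*The fit is within its confidence bound.* We use the self-normalized inequality of [APS11], in the Hilbert space form of [Abb12, Chapter 3]. For predictable features and scalar noise $\zeta_r$ that is conditionally sub-Gaussian with variance proxy $K$, it states that with probability at least $1-\gamma'$, for all $t$,
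$$\Big|V_t^{-1/2}\tau^{-1}\sum_{r<t}\zeta_r\phi(\theta_r)\Big|^2\le K\big(\log\det V_t+2\log(1/\gamma')\big).$$
Apply it to each row of (5) with $\gamma'=\gamma/(3d)$. This gives $\|U_t\|_F\le\Lambda^2$ for all $t\le T$. Since $V_{t+1}\succeq V_t$, it follows that
$$|E_t|\le\Lambda^2e_t\qquad(t<T).\tag{9}$$

*The sampling noise averages out.* Let
$$n_t=\hat\nabla\mathcal L_t-\nabla\mathcal L_t-E_t=\big(a_t-\nabla_1\mathcal L(\theta_t)\big)+\hat J_t^\top\big(\hat v_t-v(\theta_t)\big).$$
After multiplication by the indicator of $\|U_{t+1}\|_F\le\Lambda^2$, these are martingale differences with $L^q$ norm $\lesssim q^2\tau$. By Burkholder's inequality, a sum of at most $N$ consecutive terms has $L^q$ norm $\lesssim q^3\tau\sqrt N$. Take $q=3m$, apply Markov's inequality, and take a union bound over intervals. On the resulting event and the first one, every such sum satisfies $\eta|\sum n_r|\lesssim\tau\sqrt\eta\le\nu^2\rho$. For large $c_2$, this gives
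$$\eta\Big|\sum_{s\le r<t}n_r\Big|\le h\rho\qquad\text{whenever }s\le t\le\min\{s+N,T\}.\tag{10}$$

*There are fewer than $N$ uncertain times before $T$.* Cover these times by disjoint windows of length $\bar H$, starting each window at the first uncertain time not yet covered. Call a window a success if $\log\det V_t$ increases by at least $\delta/2$ during it. Among the windows that end by time $T$, at most $2\Gamma/\delta\le2\Lambda/\delta$ can succeed.

Consider the first $I=\lceil\Lambda^3/\delta\rceil$ windows. Count a window as a success also if it does not exist or ends after $T$. By Lemma 7, the number of successes stochastically dominates a $\mathrm{Binomial}(I,1/(8K))$ variable. It therefore exceeds $2\Lambda/\delta$ with probability at least $1-\exp(-\Lambda^2/64)\ge1-\gamma/3$.

In that case fewer than $I$ windows end by time $T$, so there are at most $I\bar H$ uncertain times before $T$. Since $\eta I\bar H\lesssim\nu/\delta$, this number is less than $N$ for large $c_2$.

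The rest of the proof is deterministic on the intersection of the three events.

### D.2 Accuracy at every step

Since $V_t$ is increasing, Assumptions 1 and 2 give $e_t\le e_s+2K^2|\theta_t-\theta_s|$ for $t\ge s$.

Suppose that $\theta_s\in\Omega$, and put $Z_s=|\nabla\mathcal L_s|+e_s+\rho\le3\Lambda^2$. We claim that for $s\le t\le\min\{s+N,T\}$ the projection is inactive and
$$|\theta_t-\theta_s|\le\Lambda^{-7}Z_s,\qquad|\nabla\mathcal L_t-\nabla\mathcal L_s|\le\Lambda^{-6}Z_s,\qquad e_t\le e_s+2\Lambda^{-5}Z_s.\tag{11}$$
The first inequality implies the other two. Suppose that all three hold before time $t$. By (9) and (10), the unprojected iterate at time $t$ is within
$$2h\,(2Z_s+2\Lambda^2Z_s)+h\rho\le\Lambda^{-7}Z_s<1/K$$
of $\theta_s$. This proves the claim by induction.

Now let $N\le t<T$, and suppose that $\theta_r\in\Omega$ for all $r\le t$. Some $s\in(t-N,t]$ is not uncertain, so $e_s\le\rho+\Lambda^{-4}|\nabla\mathcal L_s|$. Then $Z_s\le2(|\nabla\mathcal L_s|+\rho)$. By (11), $|\nabla\mathcal L_s|\le2|\nabla\mathcal L_t|+\rho$, and hence
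$$e_t\le3\Lambda^{-4}|\nabla\mathcal L_t|+2\rho.\tag{12}$$

Suppose also that $t+N\le T$. Applying (9)–(12) to the block that starts at $t$ gives
$$\theta_{t+N}=\theta_t-\eta N(\nabla\mathcal L_t+r_t),\qquad|r_t|\le\tfrac14|\nabla\mathcal L_t|+\Lambda^3\rho .$$
Since $\nabla\mathcal L$ is $K$-Lipschitz and $K\eta N\le1$,
$$\mathcal L_{t+N}\le\mathcal L_t-\frac{\eta N}{2}\big(|\nabla\mathcal L_t|^2-|r_t|^2\big)\le\mathcal L_t-\frac{\eta N}{4}|\nabla\mathcal L_t|^2+\eta N\Lambda^6\rho^2.\tag{13}$$

It remains to check that the iterates stay in $\Omega$. We show by induction on $k$ that they do so up to time $kN$, and that $\mathcal L_{kN}\le\bar{\mathcal L}+1/(2K)$. By (11), the loss changes by at most $1/(2K)$ during the next block, so that block stays in $\Omega$. If $\mathcal L_{kN}\le\bar{\mathcal L}$, the induction continues. Otherwise $k\ge1$, and $|\nabla\mathcal L_{kN}|\ge1/K$ by Assumption 5. Then (13) gives $\mathcal L_{(k+1)N}\le\mathcal L_{kN}$.

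Thus (12) holds for all $N\le t<T$. Since $N\le1/\eta$, combining (9) and (12) proves Theorem 1. ∎

### D.3 Convergence

Apply (13) on consecutive blocks from $t_0$ to $T$, where $t_0\in[N,2N)$ is congruent to $T$ modulo $N$. Since $T\ge1/\eta\ge4N$, these blocks cover at least $T/2$ steps. Let $\epsilon_k=\mathcal L_{t_0+kN}-\mathcal L_*$, which lies in $[0,K^2]$.

(a) Summing (13) gives $\min_t|\nabla\mathcal L_t|^2\le8K^2/(\eta T)+4\Lambda^6\rho^2$.

(b) Convexity gives $\epsilon_k\le K|\nabla\mathcal L_{t_0+kN}|$. Put $a=\eta N/(4K^2)$ and $r=2K\Lambda^3\rho$. Then (13) implies $\epsilon_{k+1}\le\epsilon_k-a(\epsilon_k^2-r^2)$. The right side is increasing in $\epsilon_k$ on $[0,K^2]$. So $u_k=\max\{\epsilon_k-r,0\}$ satisfies $u_{k+1}\le u_k-au_k^2$, and therefore $u_k\le1/(ak)$. This gives $\mathcal L_T-\mathcal L_*\le8K^2/(\eta T)+r$.

(c) Here (13) implies $\epsilon_{k+1}\le(1-\mu\eta N/2)\epsilon_k+\eta N\Lambda^6\rho^2$. Iterating, and using $\exp(\mu\eta N)\le2$, we get
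$$\mathcal L_T-\mathcal L_*\le2K^2\exp(-\mu\eta T/2)+2\Lambda^6\rho^2/\mu .$$

Substituting $\rho=\Lambda^{2c_2}\tau^{1/2}\eta^{1/4}$ proves Theorem 2. ∎
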